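# On Correct Goal Agendas and their Superpolynomial Cost for Graphplan in the Tower of Hanoi

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal agenda lets a planner work on growing subsets of its goals. We ask how much search an agenda can add when its orderings are correct and the plan does not change. We answer the question for the usual STRIPS encoding of the Tower of Hanoi, where Koehler and Hoffmann measured a slowdown that they left unexplained. The planner is Graphplan's backward search, which memoizes whole failed goal sets, with or without subset tests and under any search order.

With $n$ discs and three pegs, the search makes $\Theta(6^n)$ expansions without the agenda and $n^{(1+o(1))n}$ expansions with it. For another choice of start and goal, the agenda raises a polynomial number of expansions to $n^{(1/2+o(1))n}$. In both cases the unique optimal plan is returned, and ternary mutexes reduce the overhead to a polynomial factor. For the standard problem with any fixed number $p\ge3$ of pegs, mutexes of fixed arity $m\ge2$ keep the agenda-driven search within $2^{O(n)}$ expansions if and only if $m\ge p$.

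## 1. Introduction

Working on a few goals at a time is among the oldest ways of making planning easier. Koehler and Hoffmann (2000) gave it a domain-independent form. They derive *reasonable orderings* between goals, arrange the goals in a *goal agenda*, and call a planner on growing goal sets. The method later became part of FF (Hoffmann & Nebel, 2001) and was generalized to landmarks (Hoffmann, Porteous, & Sebastia, 2004).

Two risks of such a decomposition are well understood: it can lead into a deadlock, and it can lengthen the plan. One experiment of Koehler and Hoffmann fits neither. In the Tower of Hanoi there are no deadlocks, the agenda is the intuitively right one, and the plan stays optimal. Yet on seven discs their planner IPP, a descendant of Graphplan, needs 69 seconds without the agenda and 2340 seconds with it.

This suggests the following question: *How expensive can a correct agenda be when it leaves the plan unchanged, and what must the planner know in order to avoid the expense?*

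For Graphplan's search in the Tower of Hanoi, we answer both parts. A disc whose position the current goals leave open behaves like an additional peg during regression, and binary mutexes cannot detect this. We prove that leaving the $r$ smallest discs open forces $r^{(1-o(1))r}$ memos, once the plan is longer than a fixed polynomial. This holds even if a memo prunes all of its supersets. Upper bounds show that the exponent is tight for the agendas of Koehler and Hoffmann. They also show that the blow-up disappears exactly when the arity of the mutexes reaches the number of pegs.

Our results are asymptotic, and we report no experiments. The lower bounds concern planners that store failed goal sets as they are. They do not cover planners that shrink these sets by analyzing the failure.

Section 2 defines the search and proves a general lemma about its memos. Section 3 determines what mutexes can see in the Tower of Hanoi. Section 4 bounds the effort for one agenda entry, and Section 5 derives the consequences for whole agendas. Related work is discussed in Section 6, and open questions in Section 7.

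## 2. Backward Search in Planning Graphs

We consider STRIPS problems with atom set $P$, initial state $\mathcal I$, and goal set $X$. The *no-op* of an atom requires and adds this atom. Two actions *interfere* if one deletes a precondition or an add effect of the other.

**Definition 1 (Step)** *A step $S$ is a set of pairwise non-interfering actions and no-ops. The sets $pre(S)$, $add(S)$, and $del(S)$ are the unions over its members. The step is applicable in an atom set $Q$ if $pre(S)\subseteq Q$, and it then leads to $(Q\cup add(S))\setminus del(S)$. By $\delta_X(Q)$ we denote the least number of steps leading from $Q$ to a superset of $X$.*

We apply steps to arbitrary atom sets, whether or not these are reachable states. A sequence that is executable in $Q$ is executable in every superset of $Q$, so $\delta_X$ can only decrease when atoms are added.

In the *serial* variant, a step contains at most one action besides no-ops. Everything up to and including Theorem 1 holds for both variants. Afterwards, steps are parallel unless we say otherwise.

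**Definition 2 (Planning Graph of Arity $m$)** *Let $m\ge2$. The family $\mathcal A_0$ consists of the subsets of $\mathcal I$. A set $Q$ belongs to $\mathcal A_{t+1}$ iff, for each $Q'\subseteq Q$ with $|Q'|\le m$, some step $S$ satisfies $Q'\subseteq add(S)$ and $pre(S)\in\mathcal A_t$. The members of $\mathcal A_t$ are called* admitted *at level $t$.*

For $m=2$, a set is admitted iff its atoms are present and pairwise non-mutex in the graph of Blum and Furst (1997). The generalization to larger $m$ is due to Haslum and Geffner (2000).

Each $\mathcal A_t$ is closed under subsets, is contained in $\mathcal A_{t+1}$, and contains all states reachable in $t$ steps. Membership depends only on subsets of size at most $m$. Hence the sequence is constant from level
$$t_0:=(|P|+1)^m$$
onwards.

A *support* of $Q$ is a step $S$ with $Q\subseteq add(S)$ in which every member adds an atom of $Q$. Figure 1 shows the search.

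```
for round T = 0, 1, 2, ...
    if X is admitted at level T and Search(X, T) succeeds, return the plan

Search(Q, t)
    if t = 0, succeed
    if a memo rules out (Q, t), fail
    for each support S of Q with pre(S) admitted at level t-1
        if Search(pre(S), t-1) succeeds, succeed
    store the memo (Q, t) and fail
```
Figure 1: The backward search. A call that reaches the loop over supports is an *expansion*.

An implementation has the following freedom:

- It may try the supports in any order and skip those that are not inclusion-minimal.
- It must let the memo $(Q,t)$ rule out $(Q,t)$.
- It may let a memo $(M,t')$ rule out $(Q,t)$ if $M\subseteq Q$ and $t'\ge t$, but in no other case.

This covers the original Graphplan as well as the subset memoization of IPP (Hoffmann & Koehler, 1999). All of our bounds hold for every such implementation. As usual, the search succeeds in round $\delta_X(\mathcal I)$ and returns a plan with the fewest steps.

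**Definition 3 (Effort)** *The* effort *of the search is its number of expansions over all rounds. An atom set is* generated *if it is the first argument of some call.*

No pair $(Q,t)$ is expanded twice. The effort is therefore at most $\delta_X(\mathcal I)$ times the number of generated sets. It is at least the number of memos.

When Search$(Q,t)$ is called in round $T$, the supports on the recursion stack lead from $Q$ to a superset of $X$. Thus
$$\delta_X(Q)\le T-t. \tag{1}$$

Subset memoization can prevent a given set from ever being generated. The next lemma shows that one of its subsets must then take its place.

**Lemma 1** *Let $d\le T<\delta_X(\mathcal I)$. Suppose that steps $S_1,\dots,S_d$ lead through the sets $Q_0,\dots,Q_d$, where $X\subseteq Q_d$ and $Q_i\in\mathcal A_{T-d+i}$ for all $i$. After round $T$ there is a memo $(M,t)$ with*
$$M\subseteq Q_0,\qquad t\ge T-d,\qquad \delta_X(M)\le T-t .$$

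**Proof:** Every memo stored up to round $T$ satisfies the last inequality, by (1). We show for $i=d,\dots,0$ that there is a memo $(M,t)$ with $M\subseteq Q_i$ and $t\ge T-d+i$. Note that a failing call is either ruled out by a memo or stores one. For $i=d$, the claim thus follows from the failure of Search$(X,T)$.

Let $(M,t)$ be such a memo for some $i\ge1$. The atoms of $M\setminus add(S_i)$ lie in $Q_{i-1}$ and are not deleted by $S_i$. Adding their no-ops to $S_i$ therefore gives a step, and this step contains a minimal support $S$ of $M$. We have $pre(S)\subseteq Q_{i-1}\in\mathcal A_{t-1}$. So Search$(pre(S),t-1)$ was called and failed before $(M,t)$ was stored. This provides the memo for $i-1$. ∎

## 3. What Mutexes See in the Tower of Hanoi

The *objects* are the discs $1,\dots,n$, numbered by increasing size, and $p\ge3$ pegs, which count as larger than all discs. There is an atom $clear(y)$ for each object $y$, and an atom $on(x,y)$ for each disc $x$ and object $y>x$. For distinct $y,z>x$ there is the action

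**move$(x,y,z)$**
$on(x,y)\ \ clear(x)\ \ clear(z)\ \longrightarrow$ ADD $on(x,z)\ \ clear(y)$ DEL $on(x,y)\ \ clear(z)$.

The action counts of Koehler and Hoffmann result if one also allows $y<x$. Those additional instances never enter a planning graph, so we omit them. Throughout, $p$ and $m$ are constants, which gives $t_0=O(n^{2m})$. Logarithms are binary.

The $p^n$ distributions of the discs over the pegs are the *legal states*. We use two classical facts (Hinz, Klavžar, Milutinović, & Petr, 2013). Any two legal states are at most $2^n-1$ moves apart. With three pegs, there is a unique shortest way to transfer a tower of $k$ discs to a given other peg, and it has $2^k-1$ moves.

For discs $x,u$ and objects $y$, we define
$$\begin{aligned}
\mathit{foot}(x)&:=\{on(x,z)\mid z>x\},\\
\mathit{top}(y)&:=\{clear(y)\}\cup\{on(v,y)\mid v<y\},\\
\mathit{cut}(u)&:=\{clear(z)\mid u<z\}\cup\{on(v,z)\mid v<u<z\}.
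\end{aligned}$$
A legal state contains exactly one atom of each foot set and each top set. It contains exactly $p-1$ atoms of $\mathit{cut}(u)$, one for each peg that does not carry $u$.

**Definition 4 (Coherent and Genuine Sets)** *An atom set is* coherent *if it contains at most one atom of each foot set and each top set. It is* genuine *if it is contained in a legal state.*

As an example, take three discs and three pegs. Regressing the goal $on(3,peg_3)$ through move$(3,peg_1,peg_3)$ and then through move$(1,3,peg_2)$ gives
$$\{on(3,peg_1),\ on(1,3),\ clear(1),\ clear(peg_2),\ clear(peg_3)\}.$$
This set is coherent. However, it contains three atoms of $\mathit{cut}(2)$, which leaves no place for disc 2. This turns out to be the only kind of obstruction.

**Lemma 2** *A set $Q$ is genuine iff it is coherent and contains at most $p-1$ atoms of each cut set.*

**Proof:** Necessity was noted above. For sufficiency, we place the discs in the order $u=n,\dots,1$. We maintain that, when $u$ is about to be placed, an object $y>u$ is uncovered whenever $Q$ contains $clear(y)$ or an atom $on(x,y)$ with $x\le u$.

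If $on(u,y)\in Q$, we put $u$ on $y$. By coherence, no other atom of $Q$ claims the top of $y$. If $Q$ has no atom of $\mathit{foot}(u)$, then all claims come from $\mathit{cut}(u)$. At most $p-1$ of the $p$ uncovered objects are then claimed, and we put $u$ on an unclaimed one. In both cases the property is maintained, and the final state contains $Q$. ∎

**Lemma 3** *Let $\Gamma$ be a foot, top, or cut set, and let $S$ be a step. Then $|add(S)\cap\Gamma|\le|pre(S)\cap\Gamma|$, and applying $S$ never increases the number of atoms from $\Gamma$. In particular, steps preserve coherence.*

**Proof:** Compare the two atoms deleted by move$(x,y,z)$ with the two that it adds. Each pair has one atom in each of $\mathit{foot}(x)$, $\mathit{top}(y)$, and $\mathit{top}(z)$, and none in other foot or top sets. For $u\le x$, each pair has one atom in $\mathit{cut}(u)$. For $u>x$, each pair has as many atoms in $\mathit{cut}(u)$ as there are objects in $\{y,z\}$ larger than $u$. So a move adds as many atoms of $\Gamma$ as it deletes.

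Now assign to each move in $S$ its deleted atoms, and to each no-op its atom. These are subsets of $pre(S)$, and they are pairwise disjoint by non-interference. Both claims follow. ∎

**Lemma 4** *Let $\mathcal I$ be a legal state.*

1. *Every admitted set is coherent.*
2. *If $m\ge p$, every admitted set is genuine.*
3. *If $m<p$, every coherent set is admitted at all levels $t\ge t_0$.*

**Proof:** Let $\Gamma$ be a foot, top, or cut set with $c:=|\mathcal I\cap\Gamma|<m$. If $c+1$ atoms of $\Gamma$ were admitted together at level $t+1$, then Definition 2 and Lemma 3 would give $c+1$ such atoms at level $t$. This is impossible at level 0, and hence at every level. Claim 1 follows, and Claim 2 follows with Lemma 2.

If $m<p$, then by Lemma 2 every coherent set of at most $m$ atoms is genuine. It is thus contained in a reachable state, so it is admitted at some level, and hence at level $t_0$. Admission depends only on subsets of this size, which proves Claim 3. ∎

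We also need three observations about executions.

**Lemma 5** *Consider a sequence of steps executed in a coherent set $Q$.*

1. *If a step contains $k$ moves, then their discs and destinations are $2k$ distinct objects, all clear before the step.*
2. *An object that is not clear in $Q$ can become clear only if a disc stands on it in $Q$ and this disc moves.*
3. *The first move of a disc $x$ uses an atom $on(x,y)\in Q$. This atom belongs to every $M\subseteq Q$ in which the sequence is executable.*

**Proof:** A move interferes with every other move that needs its destination to be clear. By coherence, two moves of the same disc delete the same precondition, so they also interfere. This gives Claim 1.

The first move that adds $clear(y)$ needs some atom $on(x,y)$. No earlier move can have added this atom, because that would have required $clear(y)$. This gives Claim 2. Claim 3 holds because only moves of $x$ create atoms of $\mathit{foot}(x)$. ∎

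A legal state has $p$ clear objects, so a step applied in it contains at most $p/2$ moves. With three pegs it contains at most one.

## 4. The Effort for a Single Agenda Entry

The agendas in this domain place large discs before small ones. We therefore study goal sets of the following form.

**Definition 5 (Open Discs)** *Let $0\le r<n$. A goal set $X$* leaves $r$ discs open *if it consists of the atoms $on(x,y)$ with $x>r$ that hold in some legal state.*

Throughout this section, $\mathcal I$ is a legal state, $X$ leaves $r$ discs open, and $L:=\delta_X(\mathcal I)\ge1$.

### 4.1 Upper Bounds

**Theorem 1** *Let $N:=\min(3^n,\,36L^{\log3})$ if $p=3$, and $N:=p^n$ otherwise. The effort is at most*

1. *$2^pNL$, if $r=0$;*
2. *$2^p(n+1)^pNL$, if $m\ge p$;*
3. *$p^{\,n-r}\,2^{r+p}\,(r+p)!\,L$, in all cases.*

**Proof:** It suffices to count the generated sets. Each of them is coherent by Lemma 4. By Lemma 3, it contains an atom of $\mathit{foot}(x)$ for every $x>r$. These atoms describe one of the $p^{n-r}$ legal placements of the discs $r+1,\dots,n$, and they leave $p$ objects larger than $r$ uncovered.

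A disc $x\le r$ has either no foot atom or one of $r-x+p$ possible ones. At most $r+p$ objects are candidates for being clear. This proves Claim 3.

In the first two cases, each generated set $Q$ is contained in a legal state $s$. For $r=0$ we have just seen this, and for $m\ge p$ it is Lemma 4. If $r=0$, then $Q$ is determined by $s$ and a subset of the $p$ clear atoms of $s$.

For Claim 2, let $W$ be the set of discs moved by the supports on the recursion stack. Then $Q$ meets $\mathit{foot}(x)$ iff $x>r$ or $x\in W$. Indeed, by Lemma 3 a foot set that is met once is met in all deeper calls. Conversely, if $x\notin W$, a foot atom of $x$ can only have been handed down from $X$ by no-ops.

The supports are executable in $s$. So by Lemma 5, $W$ consists of a top segment of each of the $p$ towers of $s$. Hence $s$ accounts for at most $2^p(n+1)^p$ generated sets. This proves Claims 1 and 2 with $N=p^n$.

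It remains to show that $36L^{\log3}$ states $s$ suffice for $p=3$. Call a legal state *final* if it contains $X$ and has the discs $1,\dots,r$ on a single peg. There are at most three final states. If the stack contains no move, then $Q=X$ and we choose $s$ to be final. Otherwise, we execute the stack in $s$. Its last move adds an atom of $X$, so it moves a disc larger than $r$ and ends in a final state. Since moves are invertible, $s$ is within $L$ moves of a final state.

Choose $j$ with $L<2^j\le2L$. A disc larger than $j$ can move only when the discs $1,\dots,j$ are on one peg, and then at most one such move is available. After this move, the only available one is its inverse, until the $j$ small discs have been transferred in at least $2^j-1$ moves. So within $L$ moves of a given state, the large discs take at most four different placements. The number of states within this distance is at most $4\cdot3^j\le12L^{\log3}$, a bound that is trivial if $j\ge n$. ∎

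### 4.2 A Lower Bound for Parallel Steps

Counting coherent sets does not give a lower bound, because one small memo can rule out very many of them. We construct many sets from which the goal is reached on a schedule without any slack. A subset that keeps to this schedule will have to retain enough atoms to identify the set it came from.

**Theorem 2** *Let $m<p$ and $L>t_0+2r$. If $r$ is sufficiently large, the search memoizes at least*
$$\left(\frac{r}{700\log^2r}\right)^{r}$$
*different atom sets.*

**Proof:** We apply Lemma 1 with $T=t_0+2r$. By Lemmas 3 and 4, its admission condition holds for every execution of at most $2r$ steps that starts in a coherent set. This yields:

> $(*)$ If $Q$ is coherent and $\delta_X(Q)\le D\le2r$, then $Q$ contains a memoized set $M$ with $\delta_X(M)\le D$.

Let $a:=r+1$, and let $b$ be the object with $on(a,b)\in X$. The placement of the discs larger than $a$ leaves $p$ objects uncovered, among them $b$. Choose another one, $y$, and put
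$$R:=(X\setminus\{on(a,b)\})\cup\{on(a,y)\}.$$
Once $a$ and $b$ are clear, move$(a,y,b)$ leads from $R$ to the goal.

*Parameters.* Let $J=2^k$ satisfy $r/(2\log r)<J\le r/\log r$. Put $h:=\lfloor r/J\rfloor-4$ and $D:=h+k$. Let $w$ be the least power of two with $w\ge h$, and put $q:=J/w$. For large $r$, the number $q$ is an integer, $D\le 2r$, and
$$q\ge\frac{r}{8\log^2r},\qquad hJ\ge r-\frac{5r}{\log r}. \tag{2}$$

*The layers.* For $1\le g\le w$ and $1\le i\le h$, we take a *working block* $C(g,i)$ of $q$ discs. Its *destination block* is $C(g+1,i-1)$. Where this is not a working block, it consists of $q$ further discs, called *spares*. There are $w+h-1$ blocks of spares, and thus at most $2J$ spares. The blocks receive the smallest discs, in lexicographic order of their indices. Each working block is then smaller than its destination block.

We define layers $V_1,\dots,V_D$ as follows:

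- For $i\le h$, the layer $V_i$ is the union of $C(1,i),\dots,C(w,i)$. It has $J$ discs.
- For $h<i<D$, the layer $V_i$ has $2^{D-i+1}$ discs, larger than those of all blocks and all earlier layers.
- The last layer is $V_D=\{a,b\}$.

Note that $|V_{h+1}|=J$. Apart from $a$ and $b$, we use at most $(h+4)J\le r$ discs, so the open discs suffice.

*The sets.* Each set $Q$ in our family consists of $R$, of clear atoms for the spares and for $V_1$, and of atoms that put one disc $\hat v\in V_i$ on each $v\in V_{i+1}$:

- For $i<h$, each block $C(g,i)$ stands on $C(g,i+1)$ by an arbitrary bijection.
- The layer $V_h$ stands on $V_{h+1}$ by an arbitrary bijection.
- For $h<i<D$, the smaller half of $V_i$ stands on $V_{i+1}$ by a fixed bijection.

The spares and the larger halves have no foot atoms. They are the additional pegs. Every such $Q$ is coherent. By (2), the number of these sets is at least
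$$(q!)^{wh}\ \ge\ (q/e)^{hJ}\ \ge\ (q/e)^r\,2^{-5r}\ \ge\ \left(\frac{r}{700\log^2r}\right)^r .$$

*The goal is reached in $D$ steps.* In step $i\le h$, we move each block of $V_i$ onto its destination block, disc by disc in parallel. The destinations are unused spares or discs that moved in the previous step, so they are clear. In step $i$ with $h<i<D$, we move the smaller half of $V_i$ onto the larger half.

In each of these steps, the sources, discs, and destinations are all distinct, so the moves do not interfere. Step $i$ clears $V_{i+1}$. Step $D$ is move$(a,y,b)$. Thus $\delta_X(Q)\le D$, and $(*)$ provides a memoized set $M\subseteq Q$ with $\delta_X(M)\le D$.

*The memo determines $Q$.* Take $D$ steps that lead from $M$ to the goal, padding with empty steps if necessary. Executed in $Q$, they lead through sets $Q=Q_0,Q_1,\dots,Q_D$.

By Lemma 5(2) and induction on $i$, no member of $V_i$ is clear earlier than in $Q_{i-1}$. Hence none moves before step $i$.

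Call an object *outer* if it is neither a spare nor in a layer. No outer object is clear in $Q$, and only discs larger than $r$ stand on outer objects. The first outer object to become clear must therefore be uncovered by a move of $a$ or $b$. So no outer object is clear earlier than in $Q_D$.

We claim that all of $V_i$ is clear in $Q_{i-1}$, for $i=D,\dots,1$. For $i=D$ this holds because some step adds $on(a,b)$, which needs both $a$ and $b$ to be clear.

Suppose that all of $V_{i+1}$ is clear in $Q_i$. Then every disc $\hat v$ with $v\in V_{i+1}$ moves in step $i$, since it cannot move earlier. If $i\le h$, these discs are all of $V_i$, and the claim follows.

If $i>h$, then by Lemma 5(1) these discs and their destinations are $2|V_{i+1}|=|V_i|$ distinct objects that are clear in $Q_{i-1}$. Spares and members of earlier layers are too small to be among them. Outer objects and members of later layers are not yet clear. So these objects are exactly $V_i$, which completes the induction.

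In particular, every disc $\hat v$ moves. By Lemma 5(3), $M$ contains every atom $on(\hat v,v)$ of $Q$. Different sets of our family therefore yield different memoized sets. ∎

### 4.3 An Extension to Serial Steps

The preceding proof uses many simultaneous moves, which no legal state permits. One might hope to avoid the problem by forbidding parallel steps. The growth nevertheless remains $r^{\Omega(r)}$.

**Theorem 3** *Let $m<p$ and $L>t_0+2r$. The serial search memoizes at least $r^{(1/16-o(1))r}$ different atom sets.*

**Proof:** We keep $a$, $b$, $R$, and $(*)$ from the previous proof. Let $h$ be the largest integer with $16h^2+6h\le r$, and put $j:=4h$. From the open discs we take, in order of increasing size,

- $h$ layers of $j$ *light* discs each,
- $jh$ *spares*,
- $H:=j(j+1)/2=8h^2+2h$ *heavy* discs, and
- $j$ *bases*.

A set $Q$ in our family contains $R$ and describes a tower of all heavy discs on $a$. On each base, it describes a stack with one light disc from each layer. The tops of the tower and of the stacks are clear, as are $b$ and the spares. Spares and bases have no foot atoms. There are $(j!)^h$ such sets, and all are coherent.

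To reach the goal, we first move every light disc onto a spare of its own. Then, for $i=j,\dots,1$, we spread the top $i$ heavy discs over the $i$ clear bases and collect them on the largest of these discs. This takes $2i-1$ moves and leaves $i-1$ bases clear. Finally we move $a$ onto $b$. The total is
$$D:=jh+j^2+1=20h^2+1\le2r.$$
So $Q$ contains a memoized set $M$ with $\delta_X(M)\le D$.

Execute in $Q$ a shortest sequence leading from $M$ to the goal, and stop when $a$ first becomes clear. At most $20h^2$ moves have been made. None of them moves a disc larger than $r$. Indeed, the first such move needs two clear objects larger than $r$, and by Lemma 5(2) these can only be $a$ and $b$.

Let $k$ be the number of bases that have been clear at some time. The heavy discs always form sorted piles on $a$, on $b$, or on these $k$ bases. The *route* of a heavy disc is the sequence of piles that it visits. It starts at $a$ and ends elsewhere.

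No two heavy discs $x<x'$ share a route of one or two moves. The disc $x$ leaves $a$ first, and $x'$ cannot enter a pile while $x$ is in it. So $x$ would reach the last pile first and block it.

There are $k+1$ routes of one move and $k(k+1)$ routes of two moves. Consequently,
$$20h^2\ \ge\ 3H-2(k+1)-k(k+1).$$
This gives $(k+1)(k+2)\ge4h^2+6h$, and hence $k\ge2h$.

By Lemma 5, $M$ contains the foot atoms of all light discs in at least $2h$ stacks. It is thus contained in at most $((2h)!)^h$ sets of the family. The number of memoized sets is at least
$$\left(\frac{(4h)!}{(2h)!}\right)^h\ \ge\ (2h)^{2h^2}=r^{(1/16-o(1))r}. \qquad ∎$$

## 5. The Effort of the Agenda-Driven Algorithm

### 5.1 The Goal Agenda

We recall the construction of Koehler and Hoffmann (2000). For goals $A$ and $B$, they write $B\le_eA$ if every action that adds $B$ without deleting $A$ has a precondition that is mutex with $A$ in the leveled-off binary planning graph. Their Theorem 3 shows that such an ordering is reasonable: after $A$ has been achieved with $B$ false, $B$ cannot be achieved without destroying $A$.

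The *degree* of a goal is its number of predecessors minus its number of successors in the transitive closure of $\le_e$. Goals of equal degree form an entry, and the entries are sorted by increasing degree. Goals that take part in no ordering are treated separately, but there will be none below.

The planner is called on the union of the first $i$ entries, for $i=1,2,\dots$. Each call starts in the state where the previous plan ended. The effort with the agenda is the sum over these calls.

**Lemma 6** *Let $A=on(x,y)$ and $B=on(x',y')$ be distinct atoms of a legal state. Then $B\le_eA$ iff $x'=y$.*

**Proof:** By Lemma 4, the atoms that are mutex with $A$ are the other members of $\mathit{foot}(x)\cup\mathit{top}(y)$. If $x'=y$, every action adding $B$ needs $clear(y)$. Otherwise, choose a peg $u\notin\{y,y'\}$. Since $x'\ne x$ and $y'\ne y$, move$(x',u,y')$ adds $B$, keeps $A$, and has no precondition that is mutex with $A$. ∎

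### 5.2 The Standard Problem

In the *standard problem*, all discs start on $peg_1$. The goal set $\mathcal G$ consists of the $n$ atoms $on(x,y)$ that describe a tower on $peg_3$. Let $X_r\subseteq\mathcal G$ be the goal set that leaves $r$ discs open.

By Lemma 6 the goals form a chain, and the planner is called on $X_{n-1},X_{n-2},\dots,X_0$. This is the agenda reported by Koehler and Hoffmann.

**Lemma 7** *Let $p=3$. From any legal state, every shortest plan for $X_r$ is a prefix of a shortest plan for $\mathcal G$. In the standard problem, $\delta_{X_r}(\mathcal I)=2^n-2^r$.*

**Proof:** Let $s$ be a legal state in which $X_r$ does not yet hold. A move that makes $X_r$ true brings a disc larger than $r$ to $peg_3$. At that moment, the discs $1,\dots,r$ are together on another peg, and exactly $2^r-1$ further moves are needed for $\mathcal G$. Every plan for $\mathcal G$ contains such a move, and every shortest plan for $X_r$ ends with one. Hence $\delta_{\mathcal G}(s)=\delta_{X_r}(s)+2^r-1$, and both claims follow. ∎

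**Theorem 4** *On the standard problem with three pegs, the search returns the unique shortest plan with or without the agenda. Its effort is*

1. *$\Theta(6^n)$ without the agenda, for $m=2$;*
2. *$n^{(1+o(1))n}$ with the agenda, for $m=2$;*
3. *$O(n^36^n)$ with the agenda, for $m=3$.*

**Proof:** The statement about the plan follows from Lemma 7.

The upper bound in Claim 1 is Theorem 1(1). For the lower bound, let $s$ be one of the $3^{n-2}$ legal states with the two largest discs on $peg_3$. Then $d:=\delta_{\mathcal G}(s)<2^{n-2}$. Let $2^{n-1}\le T\le2^n-2$. For large $n$ we have $T-d\ge t_0$, so Lemma 1 gives a memo $(M,t)$ with $M\subseteq s$ and
$$d\le\delta_{\mathcal G}(M)\le T-t\le d.$$
By Lemma 3, $M$ has a foot atom for every disc, so it determines $s$. The level $t=T-d$ then determines $T$. Thus there are at least $3^{n-2}(2^{n-1}-1)$ memos.

For Claim 2, the first call has $r=n-1$ and $L=2^{n-1}$, which exceeds $t_0+2r$ for large $n$. Theorem 2 gives the lower bound. By Theorem 1(3), each of the $n$ calls has effort at most $2^{O(n)}n!$.

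Claim 3 follows from Theorem 1(2), because the lengths of the subplans add up to $2^n-1$. ∎

Merging consecutive entries helps only if almost all goals end up in the first entry.

**Corollary 1** *Let $p=3$ and $m=2$. Merge consecutive entries of the standard agenda in any way, and let the first entry leave $r=r(n)$ discs open. The plan does not change, and the effort is $2^{O(n)}$ iff $r=O(n/\log n)$.*

**Proof:** By Lemma 7, the plan is unchanged and the first call has $L\ge2^{n-1}$. Theorems 1(3) and 2 show that the effort is $2^{O(n)}$ iff $r\log r=O(n)$. ∎

### 5.3 A Problem with a Short Plan

The standard problem is exponentially hard to begin with, because its plan is so long. Theorem 2, however, only needs a plan of polynomial length. This allows a much wider gap.

Let $p=3$, and let $n$ be even and large. Let $\ell$ be the least integer with $2^\ell>t_0+n$, where $t_0$ is taken for $m=2$. Then $2^\ell=O(n^4)$. The *short problem* is as follows.

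**initial state:** the discs $1,\dots,\ell$ and $n$ are on $peg_1$, and all others are on $peg_2$.

**goals:** the $n$ atoms $on(x,y)$ that put the discs $1$ and $n$ on $peg_3$ and all others on $peg_2$.

**Theorem 5** *The short problem has a unique shortest plan, of length $2^\ell+1$. The search returns it with or without the agenda. Its effort is*

1. *$O(n^{11})$ without the agenda, for $m=2$;*
2. *$n^{(1/2+o(1))n}$ with the agenda, for $m=2$;*
3. *$O(n^{14})$ with the agenda, for $m=3$.*

**Proof:** Before disc $n$ first moves, all other discs must be gathered on $peg_2$ or on $peg_3$. The second choice takes at least $2^{n-1-\ell}-1>2^\ell+1$ moves. So the unique shortest plan transfers the discs $1,\dots,\ell$ to $peg_2$, moves disc $n$ to $peg_3$, and puts disc 1 on it. Theorem 1(1) bounds the effort without the agenda by $O((n^4)^{1+\log3})$, which proves Claim 1.

By Lemma 6, the goals form two chains. The goal of a disc $x$ with $2\le x\le n-1$ has degree
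$$(n-1-x)-(x-2)=n+1-2x.$$
The goals $on(n,peg_3)$ and $on(1,n)$ have degrees $-1$ and $1$.

All goals of degree below $-1$ hold initially. The entry of degree $-1$ adds the goals of the discs $n/2+1$ and $n$. The resulting goal set leaves $r=n/2$ discs open, and its shortest plan consists of the first $2^\ell$ moves above. The next call finds the last move with one expansion, and after it all goals hold.

Thus the plan is unchanged, and only one call matters for the effort. It has $L=2^\ell$, and $L>t_0+2r$ for $m=2$. Claim 2 follows from Theorems 2 and 1(3). Claim 3 follows from Theorem 1(2). ∎

### 5.4 More Pegs and Stronger Mutexes

Ternary mutexes repair both problems above. No fixed arity does so for all numbers of pegs.

**Theorem 6** *Fix $p\ge3$ and $m\ge2$. On the standard problem, the effort without the agenda is $2^{O(n)}$. With the agenda, it is $2^{O(n)}$ if $m\ge p$, and $n^{(1+o(1))n}$ if $m<p$.*

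**Proof:** Every call has $L<2^n$, so all upper bounds follow from Theorem 1. For the lower bound, we apply Theorem 2 to the first call. It suffices to show that its plan length is superpolynomial.

Szegedy (1999) proved that, for fixed $p$, transferring a tower of $n$ discs takes $2^{\Omega(n^{1/(p-2)})}$ moves. Suppose that disc $n$ first moves in move number $K$, from $peg_1$ to $peg_i$. Replaying the first $K-1$ moves backwards, with these two pegs exchanged, completes a transfer in $2K-1$ moves. Hence $K$ is superpolynomial. So is the number of steps, as each step contains at most $p/2$ moves. ∎

For $p>3$ we do not claim that the agenda preserves optimality. For serial steps, Theorem 3 replaces Theorem 2 in the proofs of this section. The statements then remain true with $n^{\Theta(n)}$ in place of $n^{(1+o(1))n}$ and $n^{(1/2+o(1))n}$.

## 6. Summary and Comparison to Related Work

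Figure 2 collects the results for three pegs. The goals that the agenda postpones are useful to a backward search, because they force every generated set to say where each disc is. For such sets, pairwise consistency already implies membership in a legal state. Without these goals, mutexes of arity $p$ are needed for the same guarantee.

| problem | plan length | no agenda, $m=2$ | agenda, $m=2$ | agenda, $m=3$ |
|---|---|---|---|---|
| standard | $2^n-1$ | $\Theta(6^n)$ | $n^{(1+o(1))n}$ | $O(n^36^n)$ |
| short | $O(n^4)$ | $O(n^{11})$ | $n^{(1/2+o(1))n}$ | $O(n^{14})$ |

Figure 2: Number of expansions with three pegs and parallel steps. Within each row, the plan is the same.

The closest earlier work is the experiment of Koehler and Hoffmann (2000, Section 5.2.3). They suspected that the slowdown is peculiar to IPP, since UCPOP gained from the same agenda. Our results show that, asymptotically, every implementation of Figure 1 suffers from it. The bound of Theorem 2 is vacuous for seven discs, so it does not predict their measured times. The example in Section 3 shows, however, that coherent sets which are not genuine already arise by regression with three discs.

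Bäckström and Jonsson (1995) proved that abstraction hierarchies can make planning exponentially less efficient. In their examples the plans become exponentially longer. Theorem 5 gives a superexponential loss with an unchanged plan of polynomial length, in a standard benchmark domain and with an automatically derived decomposition.

For planning as satisfiability, Domshlak, Hoffmann, and Sabharwal (2009) show that abstraction often cannot shorten resolution refutations. Hoffmann, Gomes, and Selman (2007) relate the size of DPLL proofs to the goal structure of synthetic domains. Helmert and Röger (2008) prove lower bounds for forward heuristic search in benchmark domains. None of these works concerns goal agendas.

It is well known that regression produces spurious states and that mutexes remove some of them (Bonet & Geffner, 2001; Alcázar, Borrajo, Fernández, & Fuentetaja, 2013). Zilles and Holte (2010) study the corresponding issue for abstractions. What we add is a tight exponent for the damage, which holds even under subsumption, and the exact mutex arity that prevents it.

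Two ingredients of our proofs are borrowed. Lemma 3 is the usual balance argument of invariant analysis (Fox & Long, 1998). The plan for the heavy discs in Theorem 3 is the Frame–Stewart scheme (see Hinz et al., 2013), and counting the discs that move only once or twice is a familiar argument for that puzzle.

## 7. Outlook

We see three questions for further work.

First, Kambhampati (2000) and Long and Fox (1999) memoize only a part of a failed goal set. Inequality (1) need not hold for such memos, so our lower bounds do not apply to them. By Lemma 2, three atoms always suffice to explain why a set is not genuine when there are three pegs. It remains open under which search orders these methods find such explanations.

Secondly, the constant in the exponent for serial search lies between $1/16$ and $1$. We have not determined it.

Thirdly, Koehler and Hoffmann saw no way to tell in advance whether an agenda will pay off. Our analysis points to a warning sign: a counting invariant, such as the bound on the cut sets, that the mutexes enforce in the presence of all goals but not for an agenda entry alone. Whether this sign is useful in other domains is an empirical question.
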